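# COIN TOSSES ARE ENOUGH: A RENEWAL PROOF OF THE DIFFUSIVE FLOOR IN RECURRENT NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradients in a recurrent network can degrade even when their exponential growth rate is zero. The paper *Drift is not enough* (Anonymous, 2026) makes this precise for vanilla networks with saturating activations: the log-norm of a transported vector obeys a central limit theorem with strictly positive variance. Its proof uses a minorization on projective space, the limit theory of $V$-uniformly ergodic Markov chains, and a Poisson equation. We give a short proof from the limit theorems for independent random variables. With a fixed positive probability, four steps of the network draw the hidden state, the direction of the vector and its growth factor afresh from one fixed law. The log-norm is therefore a random walk up to a negligible error, and the variance is positive because the fresh growth factor is not constant. The proof covers every initial state, time origin and non-zero vector, and needs only second moments. A separate short argument recovers the determinism of the whole Lyapunov spectrum.

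## 1 INTRODUCTION

A recurrent network passes credit across $m$ time steps through the Jacobian $J_{t\to t+m}=\partial h_{t+m}/\partial h_t$. To first order, the size of this matrix is described by the top Lyapunov exponent

$$\lambda_1=\lim_{m\to\infty}\tfrac1m\log\|J_{t\to t+m}\|. \tag{1}$$

Regularizers such as gradient flossing (Engelken, 2023) push $\lambda_1$ toward zero. The main theorem of Anonymous (2026), which we call the *source paper*, describes what remains. For every $v\neq0$,

$$\log\frac{\|J_{t\to t+m}v\|}{\|v\|}=\lambda_1m+\sigma\sqrt m\,Z_m,\qquad Z_m\xrightarrow{d}\mathcal N(0,1),\qquad \sigma>0. \tag{2}$$

The difficulty in proving (2) is that each one-step stretch depends on the past, through both the hidden state and the direction of the vector. The source paper shows that this pair mixes, invokes a central limit theorem (CLT) for Markov chains, and then rules out $\sigma=0$ by a second argument.

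We keep the length of the vector together with its direction, which makes both parts easier. The activation multiplies each coordinate by a random gain. Vectors with the same signs can therefore be sent into the same Euclidean box, by a linear change of variables. A uniform point of that box carries no information about the past, which gives independence. Its length is random, which gives $\sigma>0$.

**Contributions.**

(i) **An Elementary Proof of the Central Limit Theorem.** We prove the CLT of the source paper (Theorem 4.1) from one reset lemma and the classical theory of i.i.d. sums. The whole proof is Appendix C. It uses no invariant measure, ergodic theorem or limit theorem for Markov chains.

(ii) **Positivity from the Same Lemma.** The inequality $\sigma>0$ (Proposition 4.2) takes two lines and comes with a lower bound.

(iii) **A Short Proof of Well-Posedness.** We also reprove the other theorem of the source paper, that the Lyapunov spectrum is deterministic (Theorem 3.1), under its original multi-step hypothesis.

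The three statements are due to the source paper, and we keep its numbering. What is new here is the proofs and a slight weakening of the hypotheses.

### 1.1 Related work

**Limit theorems for neural networks.** To our knowledge, the source paper contains the only earlier proof of (2). We take four ideas from it:

- Full-rank inputs bound the density of the pre-activation from below.
- Saturation brings a Jacobian close to rank one.
- One extra step refreshes the hidden state.
- Basis vectors identify the drift with $\lambda_1$.

Its proof of $\sigma>0$ also exploits the freedom to rescale the gains, there by way of a Poisson equation. Kogler et al. (2026) prove a CLT for activation norms in feedforward leaky-ReLU networks with independent random layers.

**Products of random matrices.** CLTs for independent invertible factors are due to Le Page (1982), Benoist & Quint (2016) under a second moment, and Barrientos & Malicet (2026) without irreducibility. Bougerol (1988) treats Markov-dependent factors. We use none of these results.

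**Regeneration.** Splitting a kernel by a coin toss is the method of Athreya & Ney (1978) and Nummelin (1978). Ney & Nummelin (1987) minorize a state and an additive increment jointly, as we do. The passage from independent cycles to a CLT follows Anscombe (1952), Smith (1955) and Rényi (1957), and we write it out in full. Closest in spirit are Alsmeyer & Mentemeier (2012), who use regeneration to shorten the proof of Kesten's tail theorem for i.i.d. invertible matrices. The step specific to this paper is the joint reset for recurrent networks, Lemma C.2.

## 2 SETUP

Write $d$ for the hidden dimension, $W\in\mathbb R^{d\times d}$ for the recurrent matrix, and $\mathcal X=[-1,1]^d$. Starting at $h_0\in\mathcal X$, the network reads inputs $u_n\in\mathbb R^{d_u}$ and computes

$$a_n=Wh_{n-1}+W_uu_n+b,\qquad h_n=\phi(a_n). \tag{3}$$

Scalar functions act coordinatewise. We call $g_n=\phi'(a_n)$ the *gain* and put

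$$D_n=\operatorname{diag}(g_n),\qquad J_n=D_nW,\qquad J_{t\to t+m}=J_{t+m}\cdots J_{t+1}.$$

Norms are Euclidean, $s_1\ge\dots\ge s_d$ denote singular values, and $|A|$ is the Lebesgue measure of a Borel set $A$. The $\sigma$-field $\mathcal F_n$ is generated by $u_1,\dots,u_n$.

**Standing assumptions.**

**Assumption 1** (Inputs). The $u_n$ are independent with a common law $\Gamma$, which has an everywhere positive, lower semicontinuous density.

**Assumption 2** (Activation). The map $\phi$ is a $C^1$ diffeomorphism from $\mathbb R$ onto $(-1,1)$, with $\phi(0)=0$ and $0<\phi'\le1$.

We repeatedly use the fact that a positive lower semicontinuous function is bounded away from zero on each compact set.

## 3 DETERMINISM OF THE LYAPUNOV SPECTRUM

This section allows inputs of any dimension. Section 4 does not depend on it.

**Assumption 3** (Multi-step control). The activation is smooth, $W$ is invertible, and for some $\ell\ge1$ the following hold.

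(a) From each $h_0\in\mathcal X$, some inputs $u_1,\dots,u_\ell$ give

$$\operatorname{rank}\big[\,W_u\quad WD_{\ell-1}W_u\quad\cdots\quad WD_{\ell-1}W\cdots D_1W_u\,\big]=d. \tag{4}$$

(b) Some equilibrium $h^\star=\phi(Wh^\star+W_uu^\star+b)$ is reachable: from each $h_0\in\mathcal X$, every neighborhood of $h^\star$ is entered under some finite input string.

**Theorem 3.1** (Deterministic spectrum). *Under Assumptions 1–3, the data $(W,W_u,b,\phi,\Gamma)$ determine constants $\log\|W\|\ge\lambda_1\ge\dots\ge\lambda_d\ge-\infty$ with the following property. For each $h_0\in\mathcal X$ and $t\ge0$, almost surely*

$$\tfrac1m\log s_i(J_{t\to t+m})\longrightarrow\lambda_i,\qquad i=1,\dots,d. \tag{5}$$

**Proof strategy.** Take the exponents belonging to any one ergodic stationary law. The probability of (5), as a function of $h_0$, is fixed by the transition kernel, and hence by any average of its powers. One such average dominates a fixed measure, which forces the function to be constant. Averaging removes the need to prove aperiodicity or convergence to stationarity. The details are in Appendix B.

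## 4 FROM RESETS TO THE DIFFUSIVE FLOOR

We now replace Assumption 3 by the following conditions.

**Assumption 4** (Full rank). The matrix $W$ is invertible and $\operatorname{rank}W_u=d$.

**Assumption 5** (Saturation). The derivative $\phi'$ restricts to a $C^1$ diffeomorphism from $(0,\infty)$ onto $(0,1)$.

**Assumption 6** (Second moments). For each $j$, $\ \sup_{h\in\mathcal X}\mathbb E\,\big|\log\phi'\big((Wh+W_uu_1+b)_j\big)\big|^2<\infty$.

**Assumption 7** (One fully connected unit). The first row and the first column of $W$ contain no zero.

Each is implied by the assumption with the same number in the source paper. That paper asks in addition for an even $\phi'$, moments of order $2+\epsilon$, and no zero anywhere in $W$.

### 4.1 The Central Limit Theorem

**Theorem 4.1** (CLT for gradient transport). *Under Assumptions 1, 2 and 4–7, the data $(W,W_u,b,\phi,\Gamma)$ determine finite constants $\lambda_1$ and $\sigma\ge0$ with the following property. For each $h_0\in\mathcal X$, $t\ge0$ and $v\ne0$, the limit (1) holds almost surely, and*

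$$\frac{\log\big(\|J_{t\to t+m}v\|/\|v\|\big)-\lambda_1m}{\sqrt m}\xrightarrow{d}\mathcal N(0,\sigma^2)\qquad(m\to\infty). \tag{6}$$

**Proof strategy.** Let $\Pi_i=e_ie_i^\top$ be the projection onto the $i$-th axis. The proof starts from the identity

$$W\,\Pi_1W\,\Pi_iWv=W_{1i}\,(Wv)_i\;We_1. \tag{7}$$

For a suitable $i$, the right-hand side is a non-zero multiple of $We_1$. So if $D_1\approx\Pi_i$ and $D_2\approx\Pi_1$, the vector entering the third gain lies, up to sign, in a fixed orthant. The third gain spreads it over a fixed box, and the fourth input refreshes the hidden state.

Thus, for a unit vector $v$ and up to its sign, the pair $(h_4,J_{0\to4}v)$ is with probability $\delta>0$ a fresh copy of a fixed random pair $(H,V)$ (Lemma C.2). These resets cut the log-norm into i.i.d. pieces, to which the ordinary CLT applies.

### 4.2 Strict Positivity of the Variance

**Proposition 4.2** (Diffusive floor). *Under the hypotheses of Theorem 4.1, with $\delta$ and $V$ as in Lemma C.2,*

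$$\sigma^2\ \ge\ \tfrac14\,\delta^2\operatorname{Var}\big(\log\|V\|\big)\ >\ 0.$$

The bound counts only those resets that are followed immediately by another. The source paper deduces its Corollary 4.3, on equiprobable failure and the usable horizon, from Theorem 4.1 and Proposition 4.2 alone, so that deduction is unchanged.

## 5 DISCUSSION

**Comparison of the proofs.** References in the middle column are to the source paper.

| Task | Source paper | This paper |
|---|---|---|
| Forgetting the past | Five- and six-step minorizations, using angles and a projective chart (D.6–D.9) | Identity (7) and a diagonal rescaling |
| Unbounded increments | Drift function and $V$-uniform ergodicity (B.9, B.10, D.5) | Cauchy–Schwarz within a cycle |
| Gaussian limit | CLT for Harris chains (B.11) | CLT for i.i.d. variables |
| $\sigma>0$ | Bounded Poisson solution, martingale variance formula and dilation (D.12, B.12, Appendix D.6) | Cycles of length one |
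| Deterministic spectrum | $T$-chains, irreducibility, aperiodicity and petite sets (Appendix C.4) | One averaged kernel |

**Limitations and open problems.** As in the source paper, the CLT requires independent inputs, $d_u\ge d$, and a connectivity condition on $W$. We do not address the case $d_u<d$. The reset probability $\delta$ produced by the proof can be extremely small, so Proposition 4.2 is not a numerical estimate of $\sigma$.

## A BACKGROUND

The only limit theorems used for Section 4 are the following.

**Theorem A.1** (Sums of i.i.d. variables; Durrett, 2019, Chapters 2–3). *Let $\Xi_n=\xi_1+\dots+\xi_n$, where the $\xi_j$ are i.i.d. with mean zero and variance $s^2<\infty$. Then $\Xi_n/n\to0$ almost surely and $\Xi_n/\sqrt n\xrightarrow{d}\mathcal N(0,s^2)$. Moreover, Kolmogorov's inequality $\mathbb P(\max_{j\le n}|\Xi_j|>r)\le ns^2/r^2$ holds for all $r>0$.*

The next two results are used only for Section 3.

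**Theorem A.2** (Furstenberg & Kesten, 1960; Oseledets, 1968). *Let $(A_n)$ be a stationary ergodic sequence of $d\times d$ matrices with $\mathbb E\log^+\|A_1\|<\infty$. For each $i$, $\frac1m\log s_i(A_m\cdots A_1)$ converges almost surely to a constant in $[-\infty,\infty)$.*

**Theorem A.3** (Krylov–Bogolyubov and ergodic decomposition; see Hairer, 2018). *If a Markov kernel on a compact metric space maps continuous functions to continuous functions, then some initial law makes its chain stationary and ergodic.*

## B DEFERRED PROOF FOR SECTION 3

Let $P$ be the transition kernel of $(h_n)$ on $\mathcal X$, and let $\mathbb P_x$ refer to the start $h_0=x$. Averaged kernels, and the use of harmonic functions to reach every initial state, are standard devices (Meyn & Tweedie, 2009, Chapters 5 and 17).

*Proof of Theorem 3.1.*

*Step 1: a harmonic function.* By dominated convergence, $P$ preserves continuity. Let $\pi$ be a law given by Theorem A.3. The matrix $J_n=\operatorname{diag}\big(\phi'(\phi^{-1}(h_n))\big)W$ is a function of $h_n$, with norm at most $\|W\|$. Theorem A.2 therefore gives constants $\lambda_i\le\log\|W\|$ such that (5) holds almost surely when $t=0$ and $h_0\sim\pi$.

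We have $J_{0\to t+m}=J_{t\to t+m}J_{0\to t}$, and the last factor is invertible. It changes each log-singular value by an amount bounded in $m$, so the event (5) is the same for all $t$. Call its $\mathbb P_x$-probability $f(x)$. Comparing $t=0$ with $t=1$ gives $f=Pf$, and we know that $\int f\,d\pi=1$. It remains to show that $f$ is constant.

*Step 2: a lower bound near $h^\star$.* Write $h_\ell=\Psi(h_0,\mathbf u)$ with $\mathbf u=(u_\ell,\dots,u_1)$. By the chain rule, $\partial_{\mathbf u}\Psi$ is $D_\ell$ times the matrix in (4), so it has rank $d$ at some point $(h^\star,\mathbf u^0)$. Choose a linear map $L:\mathbb R^{\ell d_u}\to\mathbb R^{\ell d_u-d}$ such that

$$(x,\mathbf u)\longmapsto\big(x,\Psi(x,\mathbf u),L\mathbf u\big)$$

has invertible derivative there. Its local inverse $(x,y,z)\mapsto(x,\mathbf u(x,y,z))$ is $C^1$ near a product $O\times O'\times O''$ of closed balls, with $O\subset\mathcal X$ centered at $h^\star$. (If $\ell d_u=d$, omit $z$.) On this compact product, both $|\det\partial_{(y,z)}\mathbf u|$ and the joint input density at $\mathbf u(x,y,z)$ are bounded away from zero. Changing variables and integrating out $z$ gives $c>0$ with

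$$P^\ell(x,A)\ge c\,|A|\qquad(x\in O,\ A\subset O'). \tag{8}$$

*Step 3: averaging.* Consider $x\mapsto\sum_{n\ge0}2^{-n-1}P^n(x,\operatorname{int}O)$. This function is lower semicontinuous by Fatou's lemma. It is positive because, for some $n$, the input strings taking $x$ into $\operatorname{int}O$ form a non-empty open set. Hence it is bounded away from zero on $\mathcal X$.

By (8), the Markov kernel $\bar P=\sum_{n\ge0}2^{-n-1}P^{n+\ell}$ then satisfies $\bar P(x,\cdot)\ge\beta\varrho$ for all $x$, where $\beta>0$ and $\varrho$ is uniform on $O'$. Since $f=\bar Pf$,

$$\sup f-\inf f\le(1-\beta)(\sup f-\inf f).$$

So $f$ is constant, and $f\equiv1$. Being almost sure limits from every start, the $\lambda_i$ depend only on the data. ∎

## C DEFERRED PROOFS FOR SECTION 4

Assumptions 1, 2 and 4–7 are in force. Constants never depend on $h_0$, $v$ or time. We take $\|v\|=1$ and write $v_n=J_{0\to n}v$, which is non-zero because every $J_n$ is invertible.

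### C.1 A reset in four steps

**Lemma C.1** (Noise). *For each compact $K\subset\mathbb R^d$ there is $c>0$ such that $\mathbb P(a_n\in A\mid\mathcal F_{n-1})\ge c|A|$ for all Borel $A\subset K$. The same holds for $g_n$ when $K\subset(0,1)^d$.*

*Proof.* Append rows to $W_u$ to obtain an invertible matrix $\widetilde W$. The vector $\widetilde Wu_n$ is independent of $\mathcal F_{n-1}$, and its density is bounded away from zero on the compact set $(K-W\mathcal X-b)\times[0,1]^{d_u-d}$. Integrating out the appended coordinates proves the first claim.

For the second, let $\chi$ be the inverse of $\phi':(0,\infty)^d\to(0,1)^d$. Apply the first claim to $\chi(A)\subset\chi(K)$, and note that $|\chi(A)|\ge|A|\min_K|\det\chi'|$. ∎

**Lemma C.2** (Reset). *There are $\delta\in(0,\frac12]$ and a random pair $(H,V)\in\mathcal X\times(\mathbb R^d\setminus\{0\})$, with $\|V\|$ not almost surely constant, such that the following holds. For every $h_0\in\mathcal X$ and every unit vector $v$, after replacing $v$ by $-v$ if necessary,*

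$$\mathbb P\big((h_4,v_4)\in\cdot\,\big)\ \ge\ \delta\,\mathbb P\big((H,V)\in\cdot\,\big).$$

*Proof.* Let $w>0$ be the least modulus of an entry in the first row or column of $W$. Put

$$\epsilon_j=\operatorname{sign}W_{j1},\qquad \eta=\frac{w^2s_d(W)}{2\sqrt d},\qquad M=\|W\|^3.$$

*Steps 1–2: fixing the signs.* Choose $i$ with $|(Wv)_i|\ge s_d(W)/\sqrt d$, and choose the sign of $v$ so that $W_{1i}(Wv)_i>0$. The $j$-th coordinate of the vector (7) then has sign $\epsilon_j$ and modulus at least $2\eta$. Let $G\in\mathcal F_2$ be the event

$$\|D_1-\Pi_i\|\le\frac{\eta}{2M},\qquad\|D_2-\Pi_1\|\le\frac\eta{2M}.$$

It occurs whenever $g_1$ and $g_2$ lie in suitable small closed cubes inside $(0,1)^d$, near $e_i$ and $e_1$ respectively. There are only $d$ choices of $i$, so Lemma C.1 gives $\mathbb P(G)\ge c_1>0$.

On $G$, the vector $y=WD_2WD_1Wv$ is within $\eta$ of (7). Indeed, all the diagonal factors have norm at most one, so replacing them one at a time costs at most $\eta/2$ each. Hence on $G$,

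$$\eta\le\epsilon_jy_j\le M\qquad(j=1,\dots,d). \tag{9}$$

*Step 3: filling a box.* Let $B=\{z:\eta/4\le\epsilon_jz_j\le\eta/2\text{ for all }j\}$, and let $A\subset B$ be Borel. Since $v_3=\operatorname{diag}(y)\,g_3$, on $G$ we have $v_3\in A$ exactly when $g_3\in\operatorname{diag}(y)^{-1}A$. By (9), this set lies in the fixed cube $[\eta/(4M),1/2]^d$ and has measure at least $M^{-d}|A|$. Conditioning on $\mathcal F_2$ and using Lemma C.1 gives

$$\mathbb P(v_3\in A)\ge c_2|A|,\qquad c_2>0.$$

*Step 4: refreshing the state.* By Lemma C.1, the law of $a_4$ given $\mathcal F_3$ dominates a fixed positive multiple of Lebesgue measure on $[0,1]^d$. So for some $\delta\in(0,\frac12]$, the law of $(v_3,a_4)$ dominates $\delta$ times the law of a uniform point $(Z,\alpha)$ of $B\times[0,1]^d$. The pair $(h_4,v_4)$ is a fixed function of $(v_3,a_4)$. Applying that function proves the inequality, with

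$$H=\phi(\alpha),\qquad V=\operatorname{diag}(\phi'(\alpha))\,WZ.$$

Given $\alpha$, the vector $V$ is an invertible linear image of $Z$. It therefore has a density, and $\|V\|$ is not constant. ∎

### C.2 Proof of Theorem 4.1

Take $t=0$ until the last step. Put $S_m=\log\|v_m\|$ and $X_n=S_n-S_{n-1}$. We have $s_d(W)\prod_j(g_n)_j\le e^{X_n}\le\|W\|$, so Assumption 6 gives a constant $C$ with

$$\mathbb EX_n^2\le C. \tag{10}$$

*Step 1: coin tosses.* Group time into blocks of four, and set

$$x_k=\big(h_{4k},\ \pm v_{4k}/\|v_{4k}\|\big),\qquad Y_k=S_{4k}-S_{4k-4},$$

where $\pm$ means that opposite vectors are identified. Given $\mathcal F_{4k-4}$, the pair $(x_k,Y_k)$ has a law $Q(x_{k-1},\cdot)$ depending only on $x_{k-1}$. Let $\nu$ be the law of $\big((H,\pm V/\|V\|),\log\|V\|\big)$. Lemma C.2 gives $Q(x,\cdot)\ge\delta\nu$ for all $x$, so

$$Q(x,\cdot)=\delta\,\nu+(1-\delta)R(x,\cdot)$$

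for a probability kernel $R$. We can thus generate a sequence with the same law as $(x_k,Y_k)_{k\ge1}$ by tossing independent coins with probability $\delta$ of heads. On heads, draw $(x_k,Y_k)$ from $\nu$. On tails, draw it from $R(x_{k-1},\cdot)$.

By (10), the $Y$-coordinate has second moment at most $16C$ under $Q(x,\cdot)$. Since $1-\delta\ge\delta$, it has second moment at most $C'=16C/\delta$ under both $\nu$ and $R(x,\cdot)$. Consequently,

$$\mathbb E[Y_k^2\mid\text{all tosses}]\le C'. \tag{11}$$

*Step 2: independent cycles.* Let $T_1<T_2<\cdots$ be the times of the heads, and define

$$\tau_j=T_{j+1}-T_j,\qquad U_j=\sum_{T_j\le k<T_{j+1}}Y_k,\qquad \bar U_j=\sum_{T_j\le k<T_{j+1}}(1+|Y_k|).$$

Each cycle opens with a draw from $\nu$, which ignores the past. Given the tosses, the cycles are therefore independent, and the law of each is determined by its length. The lengths are i.i.d. geometric with mean $1/\delta$. It follows that the triples $(\tau_j,U_j,\bar U_j)$ are i.i.d., with a law that does not involve $h_0$ or $v$.

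By Cauchy–Schwarz and (11), $\mathbb E\bar U_1^2\le2(1+C')\,\mathbb E\tau_1^2<\infty$. We may therefore define

$$\lambda=\frac\delta4\,\mathbb EU_1,\qquad \xi_j=U_j-4\lambda\tau_j,\qquad \sigma^2=\frac\delta4\,\mathbb E\xi_1^2. \tag{12}$$

The $\xi_j$ are i.i.d. with mean zero and finite variance, and $\lambda,\sigma$ depend only on the data.

Let $\Xi_n=\xi_1+\dots+\xi_n$, and let $N_k\le k$ count the heads in the first $k$ tosses. For $k\ge T_1$, the difference between $S_{4k}-4\lambda k$ and $\Xi_{N_k}$ has two parts. The blocks before $T_1$ contribute a finite amount that does not change with $k$. The unfinished part of cycle $N_k$ contributes at most $(1+4|\lambda|)\bar U_{N_k}$ in modulus. Since $\mathbb E\bar U_1^2<\infty$, the Borel–Cantelli lemma gives $\bar U_j=o(\sqrt j)$ almost surely. Hence

$$S_{4k}-4\lambda k=\Xi_{N_k}+o(\sqrt k)\qquad\text{almost surely}. \tag{13}$$

*Step 3: the limits.* The strong law and (13) give $S_{4k}/(4k)\to\lambda$ almost surely.

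Put $n_k=\lfloor\delta k\rfloor$. As $N_k$ is binomial, Chebyshev's inequality gives $\mathbb P(|N_k-n_k|>k^{2/3})\to0$. Applying Kolmogorov's inequality on each side of $n_k$, we get for every $r>0$

$$\mathbb P\big(|\Xi_{N_k}-\Xi_{n_k}|>r\sqrt k\big)\le o(1)+\frac{2k^{2/3}\,\mathbb E\xi_1^2}{r^2k}\longrightarrow0.$$

The CLT for $\Xi_{n_k}$ and (13) now give $(S_{4k}-4\lambda k)/\sqrt{4k}\xrightarrow{d}\mathcal N(0,\sigma^2)$.

Both limits are properties of the law of the sequence $(Y_k)$, so they hold for the network itself. A general $S_m$ differs from $S_{4\lfloor m/4\rfloor}$ by at most three increments. By (10), $X_n/\sqrt n\to0$ in $L^2$. Also $X_n/n\to0$ almost surely, because $\sum_n\mathbb EX_n^2/n^2<\infty$. Thus

$$S_m/m\to\lambda\ \text{ almost surely},\qquad (S_m-\lambda m)/\sqrt m\xrightarrow{d}\mathcal N(0,\sigma^2).$$

*Step 4: the operator norm and the time origin.* Every $d\times d$ matrix $J$ satisfies $\max_i\|Je_i\|\le\|J\|\le\sqrt d\max_i\|Je_i\|$. Applying the almost sure limit to $v=e_1,\dots,e_d$ proves (1) with $\lambda_1=\lambda$.

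Finally, given $\mathcal F_t$, the sequence $(J_{t\to t+m})_m$ has the law of $(J_{0\to m})_m$ started at $h_t$. The limits hold from every start with the same constants. Averaging over $h_t$, with bounded convergence for the characteristic functions, proves (1) and (6) for every $t$. ∎

### C.3 Proof of Proposition 4.2

The event $\{\tau_1=1\}$ has probability $\delta$, and conditionally on it $U_1$ has the law of $\log\|V\|$. By (12) and Lemma C.2,

$$\sigma^2\ \ge\ \frac{\delta^2}4\,\mathbb E\big(\log\|V\|-4\lambda\big)^2\ \ge\ \frac{\delta^2}4\operatorname{Var}\big(\log\|V\|\big)\ >\ 0.\qquad∎$$
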